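# Optimal Encoding of the Spectral Initialization for Phaseless Imaging with Decoding Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unrolled Wirtinger Flow with a decoding prior, an encoder converts the leading eigenvector of the spectral matrix into an initial latent code. When measurements are scarce, this eigenvector is almost orthogonal to the image. We ask whether an accurate encoder exists nonetheless, and how large its Lipschitz constant must be. For $N$ pixels and $M$ generic measurements, we show that the eigenvector determines the whole intensity vector, up to scale, precisely when $M\le 2N-1$. For $M=O(N)$ Gaussian measurements and any bi-Lipschitz decoder of latent dimension $K$, it determines every latent code to a fixed accuracy once $M\gtrsim K$. When $K\gtrsim\log M$, the least Lipschitz constant of an encoder has order $K\sqrt{N/M}$ if all images must be encoded accurately, and order $(\log M)\sqrt{N/M}$ if most must be. Replacing each intensity by one bit makes this constant independent of the dimensions.

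## I. Introduction

### A. Motivation and Prior Art

A phaseless imaging system records $M$ intensities from which an image of $N$ pixels must be formed. Wirtinger Flow (WF) [1] does this by gradient descent, starting from the *spectral estimate*, which is the leading eigenvector of the backprojected data. Kazemi, Yonel and Yazici [2] move the descent into the latent space of a decoder. To start it, they train an encoder whose only input is the spectral estimate.

Their analysis builds on [3]. It first places the spectral estimate near the image, and then transfers this accuracy to the latent space through the Lipschitz constants of the networks. The concentration condition behind the first step makes the spectral matrix positive definite, so it requires $M\ge N$. Their experiments, however, include $M=N/2$, where the reported mean squared relative error of the spectral estimate is about 209. This raises the question studied here. *When the spectral estimate does not resemble the image, can an encoder still extract the latent code from it, and with what Lipschitz constant?*

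Earlier work falls into two groups. The first judges a spectral estimate by its correlation with the image. Chen and Candès [4] observed that for $M=O(N)$ the estimate is drawn toward the sampling vector of largest intensity. Lu and Li [5] and Mondelli and Montanari [6] located the sampling ratios at which preprocessed estimates become correlated with the image. Under a generative prior, Liu, Ghosh and Scarlett [7] obtained near-optimal sample complexity by maximizing the quadratic form of a truncated spectral matrix over the range of the prior. Their method uses the matrix itself, which the encoder does not see.

The second group infers an operator from one eigenvector. Qi and Ranard [8] and Chertkov and Clark [9] noted that the unknown coefficients of a Hamiltonian satisfy a linear system built from any of its eigenstates. In [8], generic uniqueness is deduced from the existence of one example, and sensitivity is expressed through a spectral gap of that system. We use the same linear system. Our task is to bound its conditioning uniformly over an image class, with coefficients that depend on the sampling vectors.

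### B. Our Approach and its Advantages

We test whether the observed vector is close to being an eigenvector of the spectral matrix of another image. This test needs neither correlation with the image nor an eigenvalue gap. It leads to three conclusions:

- The spectral estimate alone permits uniform recovery at the optimal order of sample complexity.
- The best encoder has a large Lipschitz constant, which we determine up to constant factors for every bi-Lipschitz decoder.
- The growth of this constant disappears when the intensities are binarized.

Binary weights were proposed in [10], [11] to improve correlation. We use them for a different reason, related to the sensitivity of eigenvectors to resampling [12]. Our proofs also use a covering of the latent space as in [13], and net and small-ball arguments of the kind used for eigenvector delocalization [14].

### C. Notation and Organization of the Paper

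We write $\|\cdot\|$ for the Euclidean and spectral norms, $\odot$ for the entrywise product, and $\operatorname{dist}(x,x')=\min_\phi\|x-e^{i\phi}x'\|$. For a unit vector $v$, $P_v^\perp$ is the projection onto $v^\perp$. For an index set $I$, $F_I$ consists of the rows of $F$ in $I$. A *standard Gaussian* vector or matrix has independent $\mathcal{CN}(0,1)$ entries.

Positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on the parameters $\alpha$ and $\kappa$ introduced below. *With high probability* means with probability tending to one as $M\to\infty$, uniformly in everything except $\alpha$ and $\kappa$.

Section II states the problem, and Section III collects our tools. Section IV presents the results, and Section V concludes. Full proofs are in the Appendix.

## II. Problem Statement

### A. The Spectral Estimate

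Let the forward map $F\in\mathbb C^{M\times N}$ have rows $a_m^H$. An image $\rho$ produces the intensities $d_m=|a_m^H\rho|^2$. For $w\in\mathbb R^M$, put
$$S(w)=\sum_{m=1}^M w_ma_ma_m^H=F^H\operatorname{diag}(w)F.$$
The spectral matrix is $S(d)/M$. We work with images of unit norm, and call any unit leading eigenvector of $S(d)$ a spectral estimate.

### B. Decoders and Encoders

Let $\mathbb Y$ be the unit ball of $\mathbb R^K$. The decoder $\mathcal H$ maps $\mathbb Y$ into the unit sphere of $\mathbb C^N$ and satisfies, for some $\kappa\ge1$,
$$\kappa^{-1}\|y-y'\|\le\operatorname{dist}(\mathcal H(y),\mathcal H(y'))\le\|\mathcal H(y)-\mathcal H(y')\|\le\kappa\|y-y'\|.\tag{1}$$
For nonnegative images the two middle terms coincide, and (1) is the two-sided Lipschitz assumption of [2]. No architecture is assumed. We write $d(y)$ for the intensities of $\mathcal H(y)$.

Fix $0<\epsilon\le1/4$. An encoder $\mathcal G:\mathbb C^N\to\mathbb R^K$ is *accurate at* $y$ if $\|\mathcal G(v)-y\|\le\epsilon$ for every spectral estimate $v$ of $\mathcal H(y)$. Like a trained network, it may depend on $F$ and $\mathcal H$. We study two quantities:

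- $\mu_{\rm all}$, the infimum of the Lipschitz constants of encoders accurate on all of $\mathbb Y$;
- $\mu_{\rm typ}$, the same infimum for encoders accurate on at least half of the volume of $\mathbb Y$.

In the *Gaussian model*, $\mathcal H$ is fixed, $F$ is standard Gaussian, and $M\le\alpha N$ for an arbitrary fixed $\alpha\ge1$.

## III. Theoretical Foundations

### A. Approach

Let $v'$ be a unit leading eigenvector of a positive semidefinite matrix $S'$. The matrix $S'-\|S'\|\,\mathrm{Id}$ annihilates $v'$ and has norm at most $\|S'\|$. Hence, for every unit $v$,
$$\|P_v^\perp S'v\|\le\|S'\|\operatorname{dist}(v,v').\tag{2}$$
We will show that the left side is at least $c\sqrt{MN}\,\|y-y'\|$ when $v$ is a spectral estimate of $\mathcal H(y)$, $S'=S(d(y'))$ and $\|y-y'\|\ge\epsilon$.

### B. Background

We use three standard estimates. In the first two, $G$ is a standard Gaussian $p\times n$ matrix, and the bound holds with probability at least $1-2e^{-t^2}$.

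**(G1)** For a fixed matrix $B$, with an absolute constant $C$,
$$\sup_{\|x\|=1}\big|\|BGx\|-\|B\|_F\big|\le C\|B\|(\sqrt n+t).$$

**(G2)** For $n=N$ and fixed $\bar y\in\mathbb Y$,
$$\sup_{y\in\mathbb Y,\ \|y-\bar y\|\le r}\|G(\mathcal H(y)-\mathcal H(\bar y))\|\le Cr(\sqrt p+\sqrt K+t).$$

**(G3)** For standard Gaussian $g\in\mathbb C^n$ and fixed $x$, we have $\Pr(\|x+g\|^2\le\tau n)\le(e\tau)^n$.

The first follows from Bernstein's inequality and a net. The second follows from the Chevet and Sudakov–Fernique inequalities and Gaussian concentration [15, Chs. 4, 5, 7, 8]. The third is the maximum of the density times the volume of a ball.

In the Gaussian model, (G1) gives an absolute constant $\beta>0$ such that, with probability at least $1-Ce^{-cM}$,
$$\|F\|\le C_0\sqrt N,\qquad \min_m\|a_m\|\ge\sqrt N/2,\tag{3}$$
$$\|FF^H-N\,\mathrm{Id}\|\le C\sqrt{MN}\le N/2\quad\text{if }M\le\beta N.\tag{4}$$

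Finally, Kirszbraun's theorem [16] states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

## IV. Recovery Guarantees

### A. Main Results

Our first result does not involve the decoder.

**Theorem 1.** *Fix $\rho\ne0$. For Lebesgue-almost every $F$, the leading eigenvalue of $S(d)$ is simple, and its eigenvector $v$ satisfies*
$$\dim\{w\in\mathbb R^M:P_v^\perp S(w)v=0\}=\max\{1,\ M-2N+2\}.$$

This space contains $d$. For $M\le2N-1$, solving a linear system therefore recovers $d$ from $v$ up to scale. For $M\ge2N$, there are nonproportional positive weight vectors near $d$ with the same leading eigenvector. The next result gives stable recovery of the latent code on both sides of this threshold.

**Theorem 2.** *In the Gaussian model, let $M\ge CK\log(1/\epsilon)$. With probability at least $1-Ce^{-cM}$, all $y,y'\in\mathbb Y$ and all corresponding spectral estimates $v,v'$ satisfy*
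$$\|y-y'\|\le\max\Big\{\epsilon,\ C\|d(y')\|_\infty\sqrt{N/M}\,\operatorname{dist}(v,v')\Big\}.$$

The encoders obtained from this bound are optimal up to constant factors.

**Theorem 3.** *In the Gaussian model, let $M\ge CK\log(1/\epsilon)$ and $K\ge C\log M$. With high probability,*
$$cK\sqrt{N/M}\le\mu_{\rm all}\le CK\sqrt{N/M},$$
$$c(\log M)\sqrt{N/M}\le\mu_{\rm typ}\le C(\log M)\sqrt{N/M}.$$
*The second upper bound is attained by an encoder accurate on a fraction $1-1/M$ of $\mathbb Y$. Without the assumption $K\ge C\log M$, the upper bounds hold with $K+\log M$ in place of $K$.*

**Theorem 4.** *In the Gaussian model, define the spectral estimate instead as a unit leading eigenvector of $\sum_{m:\,d_m>1}a_ma_m^H$. There are $c,C>0$, depending only on $\alpha,\kappa,\epsilon$, such that $M\ge CK$ implies $\mu_{\rm all}\le C$ with probability at least $1-Ce^{-cM}$.*

### B. Sketch of Proof for Theorems 2 and 3

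Although $v$ is usually close to a single normalized sampling vector, we show that $Fv$ has energy of order $M$ outside every small set of coordinates. The weight vectors $d(y)$ and $d(y')$ therefore act on $Fv$ in quantitatively independent ways. If $M\le\beta N$, the matrix $F^H$ preserves this independence. If $M$ is comparable to $N$, a common approximate eigenvector must satisfy at least $3N$ real constraints with about $2N$ degrees of freedom, and a net argument excludes it.

For the lower bounds, we show that $v$ lies within $O(\sqrt{M/N}/\|d\|_\infty)$ of one of the $M$ sampling directions, for the images we consider. Distant latent codes share the same direction, and the encoder must separate them using the small remainder. The peak intensity $\|d\|_\infty$ has order $\log M$ for typical images and order $K$ for the worst ones.

### C. Key Outcomes

*a) Recovery without correlation.* For a fixed image, with high probability,
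$$|\rho^Hv|^2\le\frac{\rho^HS(d)\rho}{\|S(d)\|}\le\frac{4\|d\|^2}{N\|d\|_\infty}=O\Big(\frac{M}{N\log M}\Big).$$
The correlation thus vanishes throughout the range of Theorem 2. For fixed $\epsilon$, the sample complexity there is optimal in order. Indeed, if $M<K$, the Borsuk–Ulam theorem gives a unit $y$ with $d(y)=d(-y)$.

*b) Conditions on the Lipschitz constants.* The design rules of [2] keep the product of the encoder and decoder constants below one. In the setting of Theorem 3, no dimension-free bound on this product is compatible with accurate initialization, even at $M=\alpha N$. Binarization restores such a bound.

*c) Deterministic forward maps.* If $F$ has independent rows, the eigenvector equation gives
$$d_m=\|S(d)\|\,\frac{((FF^H)^{-1}Fv)_m}{(Fv)_m}\qquad\text{whenever }(Fv)_m\ne0.$$
If the rows are orthogonal and of equal norm, as in a partial discrete Fourier transform, some $a_m/\|a_m\|$ is always a spectral estimate. Every encoder is then accurate on at most a fraction $M\epsilon^K$ of $\mathbb Y$. Orthonormal sampling can thus make the encoder's task impossible.

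## V. Conclusion

The spectral estimate can determine the latent code while being almost orthogonal to the image. We found the optimal order of the Lipschitz constant needed to extract the code, and showed that binary weights make it dimension-free. These are existence results for noiseless data, and they do not bound the size or training cost of a network realizing the encoder. We leave open the optimal constants for $K\ll\log M$, for $M\gg N$, and for structured forward maps.

## Appendix: Proof of the Theoretical Results

In the proofs of Theorems 2–4 we may assume that $M$, and hence $N\ge M/\alpha$, is large.

### A. Proof of Theorem 1

The map $a\mapsto|a^H\rho|\,a$ is a diffeomorphism of $\{a:a^H\rho\ne0\}$, so it preserves null sets. Applying it to each sampling vector gives a matrix $B$ with $S(d)=B^HB$ and $S(w)=B^HEB$, where $E=\operatorname{diag}(w_m/d_m)$. It therefore suffices to treat a standard Gaussian $B$, with $E$ ranging over the real diagonal matrices.

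Let $n=\min(M,N)$. The $n$ nonzero singular values of $B$ are almost surely distinct. The left singular vectors $u_1,\dots,u_n$, in decreasing order of singular value, can be taken to form a uniformly distributed orthonormal frame. The condition $B^HEBv\in\mathbb Cv$ is equivalent to $u_j^HEu_1=0$ for $2\le j\le n$.

Condition on $u_1$, which almost surely has no zero entry. A diagonal unitary change of coordinates commutes with $E$ and makes $u_1$ positive. Then $Eu_1$ ranges over $\mathbb R^M$. The span of $u_2,\dots,u_n$ is distributed as that of $n-1$ independent standard Gaussian vectors in $u_1^\perp$. Their real and imaginary parts are $2n-2$ independent Gaussian vectors in a real space of dimension $M-1$. The solution space thus has dimension $M-\min(M-1,2n-2)$, which is the stated value. ∎

### B. Three Lemmas

**Lemma 1.** *There is $0<\theta\le1/(16\alpha)$ such that the following holds with probability at least $1-Ce^{-cM}$. For every nonzero $w\ge0$, every unit leading eigenvector $v$ of $S(w)$, and every $I$ with $|I|\le3\theta M$, we have $\|F_{I^c}v\|\ge c\sqrt M$.*

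*Proof.* Fix $I$. The matrix $F_{I^c}$ is independent of $\operatorname{span}\{a_i:i\in I\}$. For small $\theta$, (G1) gives
$$\|F_{I^c}u\|\ge\tfrac12\sqrt M\,\|u\|\quad\text{for all }u\text{ in this span},$$
with failure probability at most $2e^{-c'M}$, where $c'$ is absolute. There are at most $(e/(3\theta))^{3\theta M}$ sets $I$, so for small $\theta$ a union bound covers them all. Assume also (3).

Put $\Lambda=\|S(w)\|\ge\|w\|_\infty N/4$. Splitting the sum $v=\Lambda^{-1}S(w)v$ over $I$ and $I^c$ gives $v=u+x$, with $u$ in the above span and
$$\|x\|\le\Lambda^{-1}\|F\|\,\|w\|_\infty\|F_{I^c}v\|\le C\|F_{I^c}v\|/\sqrt N.$$
Moreover,
$$\tfrac12\sqrt M(1-\|x\|)\le\|F_{I^c}u\|\le\|F_{I^c}v\|+\|F\|\|x\|.$$
Since $M\le\alpha N$, these inequalities give $\sqrt M\le C\|F_{I^c}v\|$. ∎

For the next two lemmas, fix nonparallel unit vectors $\bar\rho,\bar\rho'$ with intensities $\bar d,\bar d'$. Define
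$$\chi=|\bar\rho^H\bar\rho'|^2,\quad\sigma=\sqrt{1-\chi^2},\quad f^1=\bar d,\quad f^2=(\bar d'-\chi\bar d)/\sigma.\tag{5}$$
Note that $\sigma\ge\operatorname{dist}(\bar\rho,\bar\rho')/\sqrt2$.

**Lemma 2.** *There is $b=b(\theta)>0$ such that, with probability at least $1-Ce^{-cM}$:*

1. *$|f^1_m|,|f^2_m|\le1/b$ for all but $\theta M$ indices;*
2. *for every unit $t\in\mathbb R^2$, $|t_1f^1_m+t_2f^2_m|\ge b$ for all but $\theta M$ indices.*

*Proof.* The matrices $\bar\rho\bar\rho^H$ and $(\bar\rho'\bar\rho'^H-\chi\bar\rho\bar\rho^H)/\sigma$ are orthonormal in the Frobenius inner product. Hence $t_1f^1_m+t_2f^2_m=a_m^HXa_m$ for a Hermitian $X$ of rank at most two with $\|X\|_F=1$. This variable has the law of $\lambda_1E_1+\lambda_2E_2$, where $\lambda_1^2+\lambda_2^2=1$ and $E_1,E_2$ are independent standard exponentials. Its density and its mean absolute value are both at most $\sqrt2$.

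Consequently, each of the events $\|(f^1_m,f^2_m)\|>12/\theta$ and $|t_1f^1_m+t_2f^2_m|<\theta/12$ has probability at most $\theta/4$. By Hoeffding's inequality, each occurs for at most $\theta M/2$ indices, except with probability $e^{-\theta^2M/8}$. Apply this to every $t$ in a $\theta^2/288$-net of the circle, and take $b=\theta/24$. ∎

For an index set $I$ and a vector $v$, let $Z(I,v)$ be the matrix with the two columns $f^j_{I^c}\odot F_{I^c}v$, $j=1,2$. Let $U_I$ be the span of $\bar\rho$, $\bar\rho'$ and $\{a_i:i\in I\}$.

**Lemma 3.** *Given $b,c_2>0$, there is $\eta=\eta(\alpha,b,c_2)>0$ such that the following event has probability at most $e^{-N}$. The bound $\|F\|\le C_0\sqrt N$ holds, and there are a set $I$ and a unit vector $v$ for which:*

1. *$|I|\le N/8$, and $|f^1_m|,|f^2_m|\le1/b$ for $m\notin I$;*
2. *the least singular value of $Z(I,v)$ is at least $c_2\sqrt N$;*
3. *both columns of $F_{I^c}^HZ(I,v)$ lie within $\eta N$ of $U_I+\mathbb Cv$.*

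*Proof.* Constants in this proof may depend on $b$ and $c_2$, but not on $\eta$. Fix $I$. Condition on $F_I$ and then on the restriction of $F_{I^c}$ to $U_I$. This determines $f^1$ and $f^2$, and leaves $F_{I^c}$ standard Gaussian on $U_I^\perp$.

Write $v=x+\tau q$, with $x$ in the unit ball of $U_I$, $\tau\in[0,1]$, and $q$ a unit vector in $U_I^\perp$. Taking an $\eta$-net for each component gives at most $(3/\eta)^{2N+1}$ triples. Suppose the event occurs. Let $(x_0,\tau_0,q_0)$ approximate $(x,\tau,q)$, and put $Z_0=Z(I,x_0+\tau_0q_0)$. Let $P_0$ project onto $(U_I+\mathbb Cq_0)^\perp$.

We have $\|Z_0-Z(I,v)\|\le C\eta\sqrt N$ and $\|F_{I^c}^HZ(I,v)\|\le CN$. The projections onto $U_I+\mathbb Cq$ and $U_I+\mathbb Cq_0$ differ by at most $2\eta$ in norm. For small $\eta$, it follows that
$$\sigma_{\min}(Z_0)\ge c_2\sqrt N/2,\qquad\|P_0F_{I^c}^HZ_0\|_F\le C\eta N.\tag{6}$$

Now fix a triple of the net, and condition also on $F_{I^c}q_0$. Then $Z_0$ is determined, while $P_0F_{I^c}^H$ is a standard Gaussian map into a space of dimension $n\ge N-N/8-3\ge3N/4$. Apply this map to an orthonormal basis of the column space of $Z_0$. Under (6), the resulting standard Gaussian vector in $\mathbb C^{2n}$ has norm at most $C\eta\sqrt N$. By (G3), this has probability at most $(C\eta)^{3N}$.

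Summing over the triples and the sets $I$ gives $2^{\alpha N}(3/\eta)^{2N+1}(C\eta)^{3N}$, which is at most $e^{-N}$ for small $\eta$. ∎

### C. Proof of Theorem 2

*1) Discretization.* Let $\mathbb Y_0\subset\mathbb Y$ be an $r$-net of size at most $(3/r)^K$. Here $r=r_0\epsilon$, and the constant $r_0\le1/4$ is chosen below. By (G1) and (G2), outside an event of probability $C(3/r)^Ke^{-M}$, we have
$$\|F\mathcal H(y)\|\le C\sqrt M,\qquad\|F(\mathcal H(y)-\mathcal H(\bar y))\|\le Cr\sqrt M$$
for all $y\in\mathbb Y$ and $\bar y\in\mathbb Y_0$ with $\|y-\bar y\|\le r$. The Cauchy–Schwarz inequality then gives
$$\|d(y)-d(\bar y)\|_1\le CrM.\tag{7}$$

Assume (3), (4), (7) and the conclusion of Lemma 1. For the images of each pair of distinct net points, assume that the conclusion of Lemma 2 holds and that the event of Lemma 3 fails, with $c_2$ specified below. The total failure probability is at most $C(3/r)^{2K}e^{-cM}$. This has the required form when $M\ge CK\log(1/\epsilon)$.

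Take $y,y'$ with $\|y-y'\|\ge\epsilon$, and nearest net points $\bar y,\bar y'$. Define $\chi,\sigma,f^1,f^2$ by (5) for $\mathcal H(\bar y),\mathcal H(\bar y')$. By (1), $\sigma\ge\|y-y'\|/(3\kappa)$. Put
$$w^1=d(y),\qquad w^2=(d(y')-\chi d(y))/\sigma.$$
By (7), $\|w^j-f^j\|_1\le Cr_0M$. Given a constant $\eta'\le b/4$, we can therefore choose $r_0$ so that $|w^j_m-f^j_m|\le\eta'$ for both $j$ outside a set of at most $\theta M$ indices. Let $I$ be the union of this set and the exceptional set in part 1 of Lemma 2. Then $|I|\le2\theta M\le N/8$.

*2) Independence of the weighted vectors.* Let $t\in\mathbb R^2$ be a unit vector. Outside $I$ and at most $\theta M$ further indices, the entries of both $t_1f^1+t_2f^2$ and $t_1w^1+t_2w^2$ have modulus at least $b/2$. In particular $d(y)\ne0$. For any spectral estimate $v$ of $\mathcal H(y)$, Lemma 1 gives
$$\|(t_1w^1+t_2w^2)\odot Fv\|\ge c_1\sqrt M,\qquad\|Z(I,v)t\|\ge c_1\sqrt M,\tag{8}$$
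with $c_1$ independent of $\eta'$ and $r_0$. The matrix $Z(I,v)^HZ(I,v)$ is real, so $\sigma_{\min}(Z(I,v))\ge c_1\sqrt M$.

We now fix the remaining constants in order. Set $c_2=c_1\sqrt\beta$, take $\eta$ from Lemma 3, set $\eta'=\min\{b/4,\eta/(2C_0^2)\}$, and choose $r_0$ accordingly.

*3) The residual.* We claim that
$$\|P_v^\perp S(w^2)v\|\ge c\sqrt{MN}.\tag{9}$$

Suppose first that $M\le\beta N$. With the real number $s=v^HS(w^2)v/\|S(w^1)\|$, we have
$$P_v^\perp S(w^2)v=F^H\big((w^2-sw^1)\odot Fv\big).$$
Then (4) and (8) give (9).

Suppose next that $M>\beta N$ and that $\|P_v^\perp S(w^2)v\|\le\eta N/2$. Both $S(w^1)v$ and $S(w^2)v$ then lie within $\eta N/2$ of $\mathbb Cv$. Their terms indexed by $I$ belong to $U_I$. Replacing $w^j$ by $f^j$ in the remaining terms changes the sum by at most $\eta'\|F\|^2\le\eta N/2$. Thus the event of Lemma 3 occurs, which is a contradiction. Since $N\ge\sqrt{MN/\alpha}$, (9) follows.

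*4) Conclusion.* Since $P_v^\perp S(d(y))v=0$,
$$\|P_v^\perp S(d(y'))v\|=\sigma\|P_v^\perp S(w^2)v\|\ge c\sqrt{MN}\,\|y-y'\|.$$
Combine this with (2) and $\|S(d(y'))\|\le C_0^2N\|d(y')\|_\infty$. ∎

### D. Proof of the Upper Bounds in Theorem 3

**Lemma 4.** *Consider a family of pairs $(v,y)$ with $\|v\|=1$, any two of which satisfy $\|y-y'\|\le\max\{\epsilon/2,\mu\|v-v'\|\}$. There is a $\mu$-Lipschitz map $\mathcal G$ with $\|\mathcal G(v)-y\|\le\epsilon$ for every pair.*

*Proof.* Choose a maximal subfamily whose first components are at least $\epsilon/(2\mu)$ apart. On this subfamily, $v\mapsto y$ is $\mu$-Lipschitz, and we extend it by Kirszbraun's theorem. Every pair $(v,y)$ has a chosen pair $(v',y')$ with $\|v-v'\|<\epsilon/(2\mu)$. Both $\|\mathcal G(v)-y'\|$ and $\|y'-y\|$ are then at most $\epsilon/2$. ∎

By Lemma 4 and Theorem 2 at accuracy $\epsilon/2$, it remains to bound the peak intensity. Applying (G1) and (G2) to each row, with $t^2=2\log M$, gives $\sup_y\|d(y)\|_\infty\le C(K+\log M)$ with high probability. This proves the bound on $\mu_{\rm all}$.

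For fixed $y$, the intensities are independent standard exponentials, so $\Pr(\|d(y)\|_\infty>3\log M)\le M^{-2}$. By Fubini's theorem and Markov's inequality, with probability at least $1-1/M$, such $y$ occupy at most a fraction $1/M$ of $\mathbb Y$. Apply Lemma 4 to the remaining latent codes. ∎

### E. Proof of the Lower Bounds in Theorem 3

Put $L=\log M$. All probabilistic estimates in this subsection hold with high probability, and we assume (3).

*1) A perturbation formula.* For an image $\rho$, write
$$\Lambda=\|S(d)\|,\qquad u=a_1/\|a_1\|,\qquad S_-=S(d)-d_1a_1a_1^H.$$
If $\Lambda>\|S_-\|$, the eigenvector equation shows that $v$ is proportional to $(\Lambda\,\mathrm{Id}-S_-)^{-1}u$. It is therefore proportional to $u+h$, and
$$\operatorname{dist}(v,u)\le2\|h\|,\qquad\text{where }h=(\Lambda\,\mathrm{Id}-S_-)^{-1}S_-u.\tag{10}$$

We use this in two situations. In the first, $\rho$ is a function of $a_1$. In the second, $\rho$ is fixed and the rows are relabeled so that $d_1$ is the largest intensity. In both, conditionally on $a_1$ and $F\rho$, the other rows are standard Gaussian on $\rho^\perp$. Splitting $u$ along $\rho$ and $\rho^\perp$ gives $|a_m^Hu|^2\le d_m+|g_m|^2$ for $m\ge2$, with independent standard Gaussian $g_m$. By the law of large numbers,
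$$\|S_-u\|^2\le\|F\|^2\sum_{m\ge2}d_m^2|a_m^Hu|^2\le\|F\|^2\sum_{m\ge2}(d_m^3+d_m^4+|g_m|^4)\le CMN.\tag{11}$$

*2) All images.* Choose two balls of radius $1/4$ in $\mathbb Y$ at distance one from each other. By (1) and the Sudakov–Fernique inequality, the maximum of $\operatorname{Re}a_1^H\mathcal H(y)$ over either ball has expectation at least $c\sqrt K$. By Gaussian concentration, maximizers $y_+$ and $y_-$, chosen as functions of $a_1$, satisfy $d_1(y_\pm)\ge cK$ with probability at least $1-2e^{-cK}$.

For each of these two images, $\Lambda\ge cKN$. The other intensities are at most $2L$, so $\|S_-\|\le2C_0^2NL\le\Lambda/2$ when $K\ge CL$. By (10) and (11), both spectral estimates can be chosen within $CK^{-1}\sqrt{M/N}$ of $u$. An accurate encoder maps them at least $1-2\epsilon\ge1/2$ apart. Hence $\mu_{\rm all}\ge cK\sqrt{N/M}$.

*3) Localization for a fixed image.* We now show, in the second situation, that
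$$\operatorname{dist}(v,u)\le\tau:=CL^{-1}\sqrt{M/N}.\tag{12}$$
Let $T=\{m:d_m>\sqrt L\}$, $R=T^c$ and $s=\sum_{m\in R}d_m$. The expected size of $T$ is $Me^{-\sqrt L}$, and the gap between the two largest intensities is a standard exponential. Thus
$$L/2\le d_1\le2L,\quad\max_{m\ge2}d_m\le d_1-L^{-1/8},\quad|T|\le ML^{-10},\quad s+\|d\|^2\le CM.$$
Condition on $F\rho$ satisfying these bounds. Let $Q$ project onto $\operatorname{span}\{a_m:m\in T\}$, and put $S_R=\sum_{m\in R}d_ma_ma_m^H$.

Apply (G1) on $\rho^\perp$ with $t=\sqrt N L^{-5}$, and note that $\|F_T\rho\|^2=O(NL^{-9})$. It follows that every eigenvalue of $F_TF_T^H$ equals $N(1+O(L^{-5}))$, and hence that $\|Q\rho\|^2=O(L^{-9})$.

Next, condition on $F_T$ and let $B=\operatorname{diag}(\sqrt{d_m})_{m\in R}$. Split a unit vector $x$ in the range of $Q$ along $\rho$ and $\rho^\perp$. The first component contributes $O(\sqrt N L^{-9/2})$ to $\|BF_Rx\|$. The second has norm $1-O(L^{-9})$ and lies in a fixed subspace of dimension at most $|T|$, on which $F_R$ is standard Gaussian. By (G1), with the same $t$, uniformly in such $x$,
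$$x^HS_Rx=\|BF_Rx\|^2=s+O(NL^{-4}).$$
In particular,
$$\Lambda\ge d_1\|a_1\|^2+u^HS_Ru\ge d_1N+s-O(NL^{-4})\ge NL/3.$$

Put $Q^\perp=\mathrm{Id}-Q$. Since $S_R$ is positive semidefinite,
$$S_R\preceq(1+L^{-1/4})QS_RQ+(1+L^{1/4})Q^\perp S_RQ^\perp.$$
We have $\|S_R\|\le\sqrt L\|F\|^2$. The matrix $S_--S_R$ is supported on the range of $Q$ and has norm at most $(d_1-L^{-1/8})\|F_T\|^2$. Therefore
$$\|S_-\|\le\max\big\{d_1N+s-NL^{-1/8}+O(NL^{-1/4}),\ O(NL^{3/4})\big\}\le\Lambda-\tfrac12NL^{-1/8}.\tag{13}$$

Let $\Pi$ be the spectral projection of $S_-$ for eigenvalues above $NL/8$. Since $\|S_R\|<NL/8$, its rank is at most $|T|$. Conditionally on $F\rho$ alone, $\Pi$ is independent of $P_\rho^\perp a_1$. Markov's inequality then gives $\|\Pi a_1\|^2\le2d_1+2L|T|=O(ML^{-9})$. Using (11), (13) and $\|S_-\|=O(NL)$, we obtain
$$\|\Pi h\|\le CL^{9/8}\|\Pi u\|\le CL^{-3}\sqrt{M/N},$$
$$\|h-\Pi h\|\le2\|S_-u\|/\Lambda\le CL^{-1}\sqrt{M/N}.$$
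Together with (10), this proves (12).

*4) Typical images.* By (12), Fubini's theorem and Markov's inequality, at least three quarters of $\mathbb Y$ has a spectral estimate within $\tau$ of some $a_m/\|a_m\|$. Suppose a $\mu$-Lipschitz encoder is accurate on half of $\mathbb Y$. Then a quarter of $\mathbb Y$ is covered by the $M$ balls of radius $\epsilon+\mu\tau$ centered at the points $\mathcal G(a_m/\|a_m\|)$. Thus
$$M(\epsilon+\mu\tau)^K\ge1/4.$$
Since $K\ge\log_2(4M)$, we get $\epsilon+\mu\tau\ge1/2$, and so $\mu\ge1/(4\tau)$. ∎

*Remark.* If $K\ge C\log N$, the lower bound on $\mu_{\rm typ}$ persists when the encoder receives a single vector $\zeta v$, where $\zeta$ is any data-dependent complex factor with $|\zeta|\le2$. One replaces each center by $O(\tau^{-2})$ centers. The bound is therefore unaffected by a phase convention or a bounded norm estimate.

### F. Proof of Theorem 4

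Constants may now depend on $\epsilon$. By Lemma 4 and the boundedness of $\mathbb Y$, it suffices to show that $\|y-y'\|\ge\epsilon/2$ implies $\operatorname{dist}(v,v')\ge c$. Write $J=\{m:d_m(y)>1\}$, and define $J'$ likewise for $y'$.

*1) Distant codes select different rows.* Take an $r$-net with $r\le\epsilon/8$. For net points at least $\epsilon/4$ apart, (1) bounds the modulus of the correlation of the Gaussians $a_m^H\mathcal H(\bar y)$ and $a_m^H\mathcal H(\bar y')$ away from one. By compactness, there is $p=p(\kappa,\epsilon)>0$ such that each of the events
$$\{\bar d_m>2,\ \bar d'_m<1/2\},\qquad\{\bar d_m>2,\ \bar d'_m>2\}$$
has probability at least $4p$. Choose $r$ so small that, under (7), at most $pM$ indices have an intensity that changes by more than $1/2$ on passing from $(\bar y,\bar y')$ to $(y,y')$.

If $M\ge CK$, Hoeffding's inequality and a union bound show that, for every such net pair, each event occurs for at least $2pM$ indices. Hence, with probability at least $1-Ce^{-cM}$, all the pairs $y,y'$ under consideration satisfy
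$$|R|\ge pM,\quad T\ne\emptyset,\qquad\text{where }R=J\setminus J',\quad T=J\cap J'.$$

*2) Different rows give distant eigenvectors.* For a nonempty index set $A$, let $\lambda_A$ be the leading eigenvalue of $F_A^HF_A$, which is almost surely simple. Choose its unit eigenvector $v_A$ as a function of $F_A$. If $A'$ is disjoint from $A$, then $F_{A'}v_A$ is standard Gaussian. By (G3) and a union bound over at most $3^M$ pairs, with probability at least $1-e^{-M}$,
$$\|F_{A'}v_A\|\ge c\sqrt M\quad\text{for all disjoint }A\ne\emptyset\text{ and }A'\text{ with }|A'|\ge pM.\tag{14}$$
Assume also (3) and (4).

Suppose $M>\beta N$. Fix the sets $J,J'$, put $v'=v_{J'}$, and condition on $F_{J'}$ and $F_Rv'$. Then $P_{v'}^\perp F_J^HF_Jv'$ is a fixed vector plus $\|F_Rv'\|$ times a standard Gaussian vector of dimension $N-1$. By (G3), (14) and a union bound over at most $4^{\alpha N}$ pairs of sets, its norm is always at least $c\sqrt{MN}$, except with probability $e^{-M}$. Now (2) and (3) give $\operatorname{dist}(v_J,v_{J'})\ge c\sqrt{M/N}\ge c\sqrt\beta$.

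Suppose $M\le\beta N$. Write $v_A=F^Hx_A/\sqrt{\lambda_A}$, where $x_A$ is a unit leading eigenvector of $F_AF_A^H$, padded with zeros. Split $x_J=x+z$ into its parts on $T$ and on $R$. Since $x_{J'}$ vanishes on $R$, (4) gives
$$\operatorname{dist}(v_J,v_{J'})\ge\|z\|/\sqrt3.$$

On the coordinates in $J$, the matrix $\Delta=\lambda_J\,\mathrm{Id}-F_JF_J^H$ is positive semidefinite, and $\|\Delta\|\le C\sqrt{MN}$ by (4). From $\Delta x=-\Delta z$ we obtain
$$(\lambda_J-\lambda_T)\|x\|^2\le x^H\Delta x=z^H\Delta z\le\|\Delta\|\|z\|^2.$$
On the other hand, keeping only the coordinates of $\Delta x_T$ in $R$ and using (14),
$$\|\Delta\|(\lambda_J-\lambda_T)=\|\Delta\|\,x_T^H\Delta x_T\ge\|\Delta x_T\|^2\ge\lambda_T\|F_Rv_T\|^2\ge cMN.$$
These inequalities give $\|z\|^2\ge c\|x\|^2$. Since $\|x\|^2+\|z\|^2=1$, we conclude that $\|z\|\ge c$. ∎

## References

[1] E. J. Candès, X. Li, and M. Soltanolkotabi, "Phase retrieval via Wirtinger flow: Theory and algorithms," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

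[2] S. Kazemi, B. Yonel, and B. Yazici, "Unrolled Wirtinger flow with deep decoding priors for phaseless imaging," arXiv:2108.01735.

[3] B. Yonel and B. Yazici, "A deterministic theory for exact non-convex phase retrieval," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[4] Y. Chen and E. J. Candès, "Solving random quadratic systems of equations is nearly as easy as solving linear systems," *Comm. Pure Appl. Math.*, vol. 70, 2017.

[5] Y. M. Lu and G. Li, "Phase transitions of spectral initialization for high-dimensional nonconvex estimation," *Inf. Inference*, vol. 9, 2020.

[6] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, vol. 19, 2019.

[7] Z. Liu, S. Ghosh, and J. Scarlett, "Towards sample-optimal compressive phase retrieval with sparse and generative priors," in *Proc. NeurIPS*, 2021.

[8] X.-L. Qi and D. Ranard, "Determining a local Hamiltonian from a single eigenstate," *Quantum*, vol. 3, 2019.

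[9] E. Chertkov and B. K. Clark, "Computational inverse method for constructing spaces of quantum models from wave functions," *Phys. Rev. X*, vol. 8, 2018.

[10] P. Chen, A. Fannjiang, and G.-R. Liu, "Phase retrieval by linear algebra," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[11] G. Wang, G. B. Giannakis, and Y. C. Eldar, "Solving systems of random quadratic equations via truncated amplitude flow," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[12] C. Bordenave, G. Lugosi, and N. Zhivotovskiy, "Noise sensitivity of the top eigenvector of a Wigner matrix," *Probab. Theory Related Fields*, vol. 177, 2020.

[13] A. Bora, A. Jalal, E. Price, and A. G. Dimakis, "Compressed sensing using generative models," in *Proc. ICML*, 2017.

[14] M. Rudelson and R. Vershynin, "No-gaps delocalization for general random matrices," *Geom. Funct. Anal.*, vol. 26, 2016.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

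[16] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.
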